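# Optimal Decentralized Real-Time Iterations for Distributed NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time schemes for distributed Nonlinear Model Predictive Control (NMPC) stop a decentralized optimizer after a few communication rounds and are usually analyzed as approximations of centralized NMPC. This article shows that such a scheme can be the best controller that the communication permits. We use one over-relaxed ADMM iteration per round and replace the scalar penalty by the cost of the reaction that the remaining network can still deliver in time. For linear-quadratic problems on a communication tree, the closed loop is exactly optimal among all controllers with the same number of rounds, including those with global models and unlimited messages and computation. For nonlinear systems with input constraints and disturbances of size $\sigma$, it is optimal up to $O(\sigma^4)$ per subsystem, uniformly in the network size. The underlying lower bound holds on every graph. A receding-horizon version is locally exponentially stable and nearly optimal in average cost.

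## I. Introduction

Power networks, vehicle platoons, and robot teams consist of subsystems that share a control task but exchange data only with their neighbors. Cooperative distributed MPC assigns one Optimal Control Problem (OCP) to the whole network and solves it by decentralized optimization. Each iteration costs at least one communication round, and only a few rounds fit into a sampling interval. The use of these rounds has been studied from two sides: (i) truncated optimization and (ii) optimal control under information constraints.

Regarding (i), Real-Time Iteration (RTI) schemes let the optimizer converge while the system evolves [2], [3]. Stomberg, Engelmann, Diehl, and Faulwasser [1] decentralize this idea by combining Sequential Quadratic Programming (SQP) with the Alternating Direction Method of Multipliers (ADMM). They prove local exponential stability for sufficiently many ADMM iterations and sufficiently fast sampling. For their chain of pendulums, the bound asks for 24007 iterations, whereas the simulations use 6 to 18. Related schemes appear in [4], [5], and [6] measures the performance loss numerically. These works compare with centralized MPC, which a network with few rounds cannot implement. They leave open how much of the loss is unavoidable.

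Regarding (ii), optimal decentralized control is hard in general [7]. Linear-quadratic problems become tractable if information travels at least as fast as disturbances [8], [9]. Lamperski and Lessard [10] solve the state-feedback case by treating each disturbance separately, as does system level synthesis [11]. The solution in [10] assumes a global model, and its memory per subsystem can grow with the network. For dynamically decoupled agents, messages can be summed along multitrees [12]. Localized linear controllers approach centralized performance as their communication range increases [13], [14]. For nonlinear systems, certainty equivalence is known to lose only $O(\sigma^4)$ in the centralized setting [15], [16].

This article shows that, on trees, one algorithm answers both (i) and (ii). It makes three contributions.

1. For nonlinear, input-constrained networks on any graph, we determine the best cost attainable with $r$ rounds per sample, up to $O(\sigma^4)$ per subsystem (Theorem 1).
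2. On trees, we show that an RTI scheme with one subsystem Quadratic Program (QP) per round attains this cost. It is exactly optimal in the linear-quadratic case (Theorem 2). Each subsystem uses only its own model, and its effort does not grow with the network.
3. We prove stability and near-optimal average cost for a receding horizon, with no condition on the sampling interval (Theorem 3).

Our penalties build on a known idea for static problems. Exact Schur complements as interface conditions give finite termination in domain decomposition [17] and in splitting methods on trees [18], and they underlie message-passing solvers [19]. In closed loop, however, data arrive and inputs become irrevocable while the iteration runs. We build these deadlines into the Schur complements and prove that the *unconverged* iterates are then the optimal inputs. We know of no earlier result in which a truncated decentralized optimizer is optimal among all controllers with the same communication.

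Section II states the problem, and Section III derives the performance limit. Section IV presents and analyzes the algorithm. Section V contains the main results, and Section VI gives an example.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, $(x,y)$ is a stacked vector, and $\mathbb E$ is the expectation. The constant $C$ may change from line to line.

## II. Problem Statement

The subsystems $\mathcal S=\{1,\dots,S\}$ communicate over a connected undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and hop distance $d$. They evolve as

$$
\begin{aligned}
x_i(0)&=x_i^0+w_i(0),\\
x_i(t+1)&=f_i\big(x_i(t),u_i(t),x_{\mathcal N_i^{\rm in}}(t)\big)+w_i(t+1),\qquad u_i(t)\in\mathbb U_i .
\end{aligned}\tag{1}
$$

The in-neighbors $\mathcal N_i^{\rm in}$ need not be neighbors in $\mathcal G$. Let $u$ and $w$ stack all inputs and disturbances over $T$ control steps, and let $\mathbb U$ be the set of feasible $u$. The cost along (1) is

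$$
J(u,w)\doteq\sum_{i\in\mathcal S}\Big(\sum_{t=0}^{T-1}\ell_i\big(x_i(t),u_i(t),x_{\mathcal N_i^{\rm in}}(t)\big)+V_i(x_i(T))\Big).\tag{2}
$$

**Definition 1 (Admissible controller).** Control step $t$ consists of the $r\ge1$ rounds $n=rt,\dots,rt+r-1$. In each round, every subsystem first computes and then sends a message to each neighbor. Subsystem $i$ measures $x_i(t)$ before round $rt$ and selects $u_i(t)\in\mathbb U_i$ in the computation of round $rt+r-1$.

A controller that follows this protocol is *admissible*. Its computations are arbitrary measurable maps. They may use the entire model, the distribution of $w$, and a shared random variable $\omega$ independent of $w$. Memory and message length are unlimited. □

Let $J^{\rm opt}_r$ be the infimum of $\mathbb E J(u,w)$ over all admissible controllers. The following assumption holds throughout.

**Assumption 1 (Coupling and disturbances).** We have $d(i,j)\le r$ for all $j\in\mathcal N_i^{\rm in}$. The vectors $w_i(t)$ are mutually independent with zero mean and finite variance. □

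Thus $r=1$ is allowed if coupled subsystems are neighbors in $\mathcal G$.

We consider two settings. In the *LQ case*, the $f_i$ are affine, the costs are quadratic, the inputs are unconstrained, and $J$ is strictly convex in $u$. Then $u^\star$ denotes the minimizer of $J(\cdot,0)$, and all its components are called free. In the *nonlinear case*, we assume the following.

**Assumption 2 (Regularity).** The functions $f_i,\ell_i,V_i$ are three times continuously differentiable. The $\mathbb U_i$ are compact boxes with nonempty interior, and $\|w_i(t)\|\le\sigma$. There are $u^\star\in\mathbb U$ and $c>0$ such that:

(i) $J(u,0)\ge J(u^\star,0)+c\|u-u^\star\|^2$ for all $u\in\mathbb U$.

(ii) Each scalar component of $u^\star$ is either *free* or *active*. A free component has distance at least $c$ from its bounds. An active component lies on a bound, and the corresponding component of $\mu^\star\doteq\nabla_uJ(u^\star,0)$ has modulus at least $c$. □

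For a given network, (i) and (ii) say that the nominal problem has a unique global minimizer, which satisfies strict complementarity and the second-order sufficient condition. No convexity is required.

A constant is *uniform* if it depends only on $r$, $T$, $c$, the maximal degree of $\mathcal G$, the subsystem dimensions, and bounds on the subsystem data. These data are $x_i^0$, $\mathbb U_i$, and the functions $f_i,\ell_i,V_i$ with their first three derivatives on bounded sets. Uniform constants do not depend on $S$. In the nonlinear case, all constants before Section V-A are uniform, including those in $O(\cdot)$.

## III. Optimal Control under Limited Communication

We first identify what an input can depend on. Let $\mathcal F_i(t)$ be the sigma-algebra generated by $\omega$ and all $w_j(s)$ with

$$
t\ge s+\lfloor d(i,j)/r\rfloor .\tag{3}
$$

The next lemma is the usual reduction to disturbance feedback, cf. [9], [10].

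**Lemma 1 (Available information).** For every admissible controller, $u_i(t)$ is $\mathcal F_i(t)$-measurable. Conversely, every $\mathbb U$-valued input with this property is generated by an admissible controller. □

*Proof.* Let $\mathcal H_i^n$ be generated by $\omega$ and all $w_j(s)$ with $rs+d(i,j)\le n$. Then $\mathcal H_k^n\subseteq\mathcal H_i^{n+d(i,k)}$ and $\mathcal F_i(t)=\mathcal H_i^{rt+r-1}$.

We show by induction that everything known to $i$ in round $n$ is $\mathcal H_i^n$-measurable. A message from a neighbor $k$ is $\mathcal H_k^{n-1}$-measurable. The measurement $x_i(t)$ is a function of $w_i(t)$, $u_i(t-1)$, and states $x_k(t-1)$ with $d(i,k)\le r$. These states are measurable with respect to $\mathcal H_k^{r(t-1)}\subseteq\mathcal H_i^{rt}$. This completes the induction.

Conversely, let all subsystems forward everything they know. By Assumption 1, subsystem $j$ can recover $w_j(s)$ from (1) in round $rs$. This value reaches $i$ in round $rs+d(i,j)$. ∎

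For $a=(j,s)$, write $w_a\doteq w_j(s)$. Put $G\doteq\nabla^2_{uu}J(u^\star,0)$ and $G_a\doteq\nabla^2_{uw_a}J(u^\star,0)$. Let $\mathbb K_a$ be the space of input deviations that vanish in the active components and at all $(i,t)$ violating (3). Define

$$
u^a\doteq\arg\min_{\Delta u\in\mathbb K_a}\ \tfrac12\Delta u^\top G\Delta u+\Delta u^\top G_aw_a,\qquad \hat u\doteq u^\star+\sum_a u^a .\tag{4}
$$

The minimizer is unique and linear in $w_a$, because $G$ is positive definite on the free components. In the nonlinear case, $G\succeq2cI$ there.

**Theorem 1 (Performance limit on any graph).** In the LQ case, $\hat u$ is admissible and optimal.

In the nonlinear case, there are uniform constants $\bar\sigma,C>0$ such that the following holds for $\sigma\le\bar\sigma$. The input $\hat u$ is admissible, and every admissible input $u$ satisfies

$$
\mathbb EJ(u,w)\ge \mathbb EJ(\hat u,w)+\tfrac c2\,\mathbb E\|u-\hat u\|^2-CS\sigma^4 .\tag{5}
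$$

If $u$ agrees with $u^\star$ in the active components, then also

$$
\mathbb EJ(u,w)\le \mathbb EJ(\hat u,w)+C\,\mathbb E\|u-\hat u\|^2+CS\sigma^4 .\tag{6}
$$

□

*Proof.* Put $e\doteq u-\hat u$ and $\hat\mu\doteq\nabla_uJ(\hat u,w)$. Subscripts F and A select the free and active components. We first treat the linear term in $e$, then the remainder.

(a) Consider a free component of $Gu^a+G_aw_a$ at $(i,t)$. If (3) holds, it vanishes by (4). Otherwise it is a linear function of $w_a$, which has zero mean and is independent of $\mathcal F_i(t)$. Since $e_i(t)$ is $\mathcal F_i(t)$-measurable,

$$
\mathbb E\Big[\sum_a(Gu^a+G_aw_a)_{\rm F}^\top e_{\rm F}\Big]=0\tag{7}
$$

whenever $e$ is square integrable.

In the LQ case, $\hat\mu=\sum_a(Gu^a+G_aw_a)$. Hence $\mathbb EJ(u,w)=\mathbb EJ(\hat u,w)+\frac12\mathbb E\,e^\top Ge$. Inputs that are not square integrable have infinite cost. Together with Lemma 1, this settles the LQ case.

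(b) In the nonlinear case, the $i$th summand of (2) depends only on subsystems within $rT$ hops of $i$. For $u\in\mathbb U$ and $\sigma\le1$, each row and column of $\nabla^2J$ thus has at most $C$ nonzero entries. These are bounded by $C$ and are $C$-Lipschitz in the maximum norm.

Moreover, $u^a$ is supported within $rT$ hops of $j$, and $\|u^a\|\le C\sigma$. We can therefore choose $\theta=C\sigma$ with

$$
\|\hat u-u^\star\|_\infty\le c\theta,\qquad \|\hat\mu-\mu^\star\|_\infty\le c\theta .
$$

Let $0<\theta<1$. Then $\hat u\in\mathbb U$, so $\hat u$ is admissible by Lemma 1. Since $\mu^\star_{\rm F}=0$, Taylor's theorem gives $\hat\mu_{\rm F}=\sum_a(Gu^a+G_aw_a)_{\rm F}+O(\sigma^2)$ in each component. By (7),

$$
|\mathbb E\,\hat\mu_{\rm F}^\top e_{\rm F}|\le C\sigma^2\sqrt S\,\mathbb E\|e\|\le \tfrac c4\mathbb E\|e\|^2+CS\sigma^4 .\tag{8}
$$

(c) Define $R(v,w;e)\doteq\int_0^1(1-\alpha)\,e^\top\nabla^2_{uu}J(v+\alpha e,w)\,e\,{\rm d}\alpha$. Then

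$$
J(u,w)-J(\hat u,w)=\hat\mu_{\rm F}^\top e_{\rm F}+\hat\mu_{\rm A}^\top e_{\rm A}+R(\hat u,w;e).\tag{9}
$$

If $e_{\rm A}=0$, then (6) follows from (8) and $|R|\le C\|e\|^2$.

To prove (5), write

$$
u^\star+(1-\theta)e=(1-\theta)u+\theta\Big(u^\star-\tfrac{1-\theta}{\theta}(\hat u-u^\star)\Big).
$$

This is a convex combination of two points of $\mathbb U$, so it lies in $\mathbb U$. In each active component, the product of $\mu^\star$ and $e$ is nonnegative, and $|\hat\mu-\mu^\star|\le\theta|\mu^\star|$. Hence $\hat\mu_{\rm A}^\top e_{\rm A}\ge(1-\theta)\mu^{\star\top}e$.

The Hessian bounds in (b) and $\|e\|_\infty\le C$ yield

$$
|R(\hat u,w;e)-R(u^\star,0;(1-\theta)e)|\le C\sigma\|e\|^2 .
$$

Assumption 2(i) now gives

$$
\begin{aligned}
\hat\mu_{\rm A}^\top e_{\rm A}+R(\hat u,w;e)&\ge J(u^\star+(1-\theta)e,0)-J(u^\star,0)-C\sigma\|e\|^2\\
&\ge\big(c(1-\theta)^2-C\sigma\big)\|e\|^2\ \ge\ \tfrac{3c}4\|e\|^2
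\end{aligned}
$$

for small $\bar\sigma$. Taking expectations in (9) and using (8) proves (5). ∎

Inequality (5) covers discontinuous controllers and controllers that signal through the plant. It also shows that a deviation from $\hat u$ of order $\sigma$ in mean square causes a loss of order $\sigma^2$.

## IV. Decentralized SQP with Matched Penalties

From now on, $\mathcal G$ is a tree. The physical coupling may still contain cycles.

For each $k$, take the smallest subtree that contains $k$ and all $i$ with $k\in\mathcal N_i^{\rm in}$. Every subsystem in it other than $k$ holds a copy of the predicted trajectory of $x_k$. All holders are within $r$ hops of $k$.

At time $t$, the vector $y_i$ collects the predicted states $\bar x_i(t),\dots,\bar x_i(T)$ of subsystem $i$ and its inputs and copies at stages $t,\dots,T-1$. For $j\in\mathcal N_i$, the matrix $E_{ij}$ selects stages $t,\dots,T-1$ of the state trajectories held by both $i$ and $j$. The nominal OCP over the remaining horizon reads

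$$
\min_y\ \sum_iF_i(y_i)\quad\text{s.t.}\quad g_i(y_i;x_i(t))=0\ |\ \nu_i,\quad \bar u_i(\tau)\in\mathbb U_i,\quad E_{ij}y_i-E_{ji}y_j=0\ |\ \gamma_{ij}.\tag{10}
$$

Here $F_i$ is the remaining cost of subsystem $i$. The function $g_i$ stacks $x_i(t)-\bar x_i(t)$ and the defects $f_i(\cdot)-\bar x_i(\tau+1)$. There is one consensus constraint per edge, and $\gamma_{ji}\doteq-\gamma_{ij}$.

The equality constraints determine all states and copies from the inputs by forward simulation. Thus $u^\star$ defines a unique Karush–Kuhn–Tucker (KKT) point $(y^\star,\nu^\star,\gamma^\star)$ for $t=0$ and $x(0)=x^0$. Put $z^\star_{ij}\doteq E_{ij}y_i^\star$. At this point, let $H_i$ be the Hessian of $F_i+\nu_i^{\star\top}g_i$ and $D_i$ the Jacobian of $g_i$ with respect to $y_i$.

At time $t$, all trajectories and matrices are restricted to the stages $\tau\ge t$. This restriction preserves the KKT conditions of the remaining stages.

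Suppose deviations $y_k$ satisfy consensus and the linearized dynamics driven by $(\Delta u,w)$. The Lagrangian is stationary in the states and copies, so the standard reduced-Hessian identity gives

$$
\sum_ky_k^\top H_ky_k=(\Delta u,w)^\top\nabla^2J(u^\star,0)\,(\Delta u,w).\tag{11}
$$

Call an input component *$(t,m)$-blocked* if it is active or belongs to a stage $\tau<t+\lfloor m/r\rfloor$. The latter inputs have already been applied when round $rt+m$ begins. Define

$$
\mathbb Y_k^{t,m}\doteq\{y_k\mid D_ky_k=0,\ \text{all }(t,m)\text{-blocked inputs vanish}\}.
$$

Let $\mathcal T_{ji}$ be the branch that contains $j$ after the edge $\{i,j\}$ is removed. The *matched penalty* is

$$
\begin{aligned}
\pi_{ji}^{t,m}(v)\doteq\min\ &\sum_{k\in\mathcal T_{ji}}\tfrac12y_k^\top H_ky_k\\
\text{s.t. }&y_k\in\mathbb Y_k^{t,\,m+d(j,k)},\quad \text{consensus within }\mathcal T_{ji},\quad E_{ji}y_j=v,
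\end{aligned}\tag{12}
$$

with value $+\infty$ if the constraints are infeasible. It is the second-order cost to the branch of an interface change $v$ that $j$ learns about in round $rt+m$. Minimizing over the sub-branches first gives

$$
\pi_{ji}^{t,m}(v)=\min_{y\in\mathbb Y_j^{t,m},\ E_{ji}y=v}\ \tfrac12y^\top H_jy+\sum_{k\in\mathcal N_j\setminus\{i\}}\pi_{kj}^{t,m+1}(E_{jk}y).\tag{13}
$$

Subsystem $j$ can evaluate (13) from its own model and its neighbors' penalties. By Lemma 3 below, each penalty has the form $\frac12v^\top Pv$ on a subspace $\mathbb V$, with $P$ symmetric. We write $\partial\pi(v)\doteq Pv+\mathbb V^\perp$ for $v\in\mathbb V$, and $\partial\pi(v)\doteq\emptyset$ otherwise.

Subsystem $i$ stores $(y_i,\nu_i)$ and the edge variables $z_{ij}=z_{ji}$ and $\gamma_{ij}=-\gamma_{ji}$. In round $rt+l$, it solves

$$
\begin{aligned}
\min_y\ &\tfrac12(y-y_i)^\top \tilde H_i(y-y_i)+\nabla F_i(y_i)^\top y+\sum_{j\in\mathcal N_i}\Big(\gamma_{ij}^\top E_{ij}y+\pi_{ji}^{t,l+1}(E_{ij}y-z_{ij})\Big)\\
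\text{s.t. }&g_i(y_i;x_i(t))+\nabla g_i(y_i)^\top(y-y_i)=0\ |\ \nu,\qquad \bar u_i(\tau)\in\mathbb U_i,
\end{aligned}\tag{14}
$$

where $\tilde H_i$ is the Hessian of $F_i+\nu_i^\top g_i$ at $y_i$. A KKT point consists of $y$, $\nu$, and the vectors $\eta_{ij}\in\partial\pi^{t,l+1}_{ji}(E_{ij}y-z_{ij})$ in the stationarity condition. If there are several KKT points, we take the one closest to $(y_i,\nu_i,0)$, as in [20].

**Algorithm 1 (Decentralized RTI with matched penalties).** Initialize $(y,\nu,z,\gamma)=(y^\star,\nu^\star,z^\star,\gamma^\star)$. In control step $t$, every subsystem $i$ proceeds as follows.

1. Measure $x_i(t)$.
2. For $l=0,\dots,r-1$:
   - Solve (14), overwrite $(y_i,\nu_i)$ with the solution, and set $v_{ij}=E_{ij}y_i-z_{ij}$.
   - If $l=r-1$, apply the first input in $y_i$.
   - Exchange $(v_{ij},\eta_{ij})$ with each $j\in\mathcal N_i$ and update
$$
z_{ij}\leftarrow z_{ij}+v_{ij}+v_{ji},\qquad \gamma_{ij}\leftarrow\gamma_{ij}+\eta_{ij}-\eta_{ji}.\tag{15}
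$$
3. Delete stage $t$ from all stored trajectories.

**Remark 1 (Relation to ADMM).** For $\pi(v)=\frac\rho2\|v\|^2$, halving both increments in (15) gives edge-based consensus ADMM. The full increments give ADMM with relaxation parameter two, i.e., Peaceman–Rachford splitting, cf. [21]. Algorithm 1 is thus a bi-level scheme like that of [1] with one inner iteration. It differs in the penalty, the relaxation, and the shift. □

### A. Subsystem Problems

The analysis uses the *network QP rooted at $i$ in round $rt+l$*,

$$
\min_y\sum_k\Big(\tfrac12y_k^\top H_ky_k+q_k^\top y_k\Big)\quad\text{s.t.}\quad D_ky_k=b_k,\quad E_{kk'}y_k-E_{k'k}y_{k'}=b_{kk'},\tag{16}
$$

in which the $(t,l+d(i,k))$-blocked inputs of each subsystem $k$ are fixed at zero. Stationarity at $k$ means that

$$
H_ky_k+q_k+D_k^\top\nu_k+\sum_{k'\in\mathcal N_k}E_{kk'}^\top\gamma_{kk'}=0\quad\text{in all unblocked components}.\tag{17}
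$$

**Lemma 2 (Regularity of the network QP).** Problem (16) has a unique KKT point, and its norm is at most $C\|(q,b)\|$. □

*Proof.* Forward simulation with zero inputs gives a right inverse of the constraint matrix. Each of its rows and columns has at most $C$ nonzero entries of size at most $C$, so its norm is at most $C$. On the null space of the constraints, we likewise have $\|y\|\le C\|\Delta u\|$. There, (11) gives $\sum_ky_k^\top H_ky_k=\Delta u^\top G\Delta u\ge\|y\|^2/C$.

The right inverse provides a feasible point of norm at most $C\|b\|$. Positive definiteness on the null space determines and bounds the correction to the minimizer. Applying the transposed right inverse to (17) determines and bounds the multipliers. ∎

Express all variables as deviations from their nominal values. The *linearized scheme* is Algorithm 1 with (14) replaced by

$$
\begin{aligned}
&H_iy+D_i^\top\nu+\textstyle\sum_jE_{ij}^\top(\gamma_{ij}+\eta_{ij})=0\quad\text{except in the active inputs},\\
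&D_iy+(x_i(t),0)=0,\qquad\text{the active inputs vanish},\\
&\eta_{ij}\in\partial\pi_{ji}^{t,l+1}(E_{ij}y-z_{ij}),\qquad j\in\mathcal N_i .
\end{aligned}\tag{18}
$$

Together with the linearization of (1), it forms the *linearized closed loop*. In the LQ case, this is the actual closed loop.

**Lemma 3 (Penalties and subsystem problems).**

(i) The function $\pi_{ji}^{t,m}$ is a quadratic form on a subspace. Moreover, $\eta\in\partial\pi^{t,m}_{ji}(v)$ if and only if some feasible point of (12) has multipliers that satisfy (17) on $\mathcal T_{ji}$, with $q=0$, $\gamma_{ji}=-\eta$, and the blocking of (12).

(ii) System (18) has a unique solution $(y,\nu,\eta)$. This remains true if arbitrary vectors are added to the stationarity and dynamics equations. The solution is linear in the data, with gain at most $C$. □

*Proof.* (i) Let $\mathbb L$ be the subspace defined by the constraints of (12) other than $E_{ji}y_j=v$. Write the objective as $\frac12y^\top Hy$ and put $Ey\doteq E_{ji}y_j$.

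A point $y\in\mathbb L$ with $Ey=0$, extended by zero, satisfies the homogeneous constraints of the whole network. By (11), $H$ is positive definite on these points. Hence (12) has a unique minimizer $y(v)$ for each $v\in\mathbb V\doteq E\mathbb L$. It is linear in $v$, so the value is a quadratic form $\frac12v^\top Pv$.

Among feasible points, the minimizer is characterized by $y(v)^\top Hy'=0$ for all $y'\in\mathbb L$ with $Ey'=0$. Consequently,

$$
y(v)^\top Hy'=y(v)^\top H\,y(Ey')=v^\top PEy'\qquad\text{for all }y'\in\mathbb L .
$$

Multipliers as in the claim exist for a feasible $y$ exactly if $y^\top Hy'=\eta^\top Ey'$ for all $y'\in\mathbb L$. This is equivalent to $y=y(v)$ and $\eta-Pv\in\mathbb V^\perp$.

(ii) Apply (i) to every neighbor of $i$. Then the solutions of (18) are exactly the components $(y_i,\nu_i,(\gamma_{ij})_j)$ of the KKT points of (16) rooted at $i$, where the edge multipliers of (16) take the role of $\eta_{ij}$. The stored $\gamma_{ij}$ enter through $q_i$, the measurement through $b_i$, and $b_{ij}=z_{ij}$. Added vectors change only $q_i$ and $b_i$. The claim follows from Lemma 2. ∎

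### B. Inner Iterations

We now track the effect of new data through the iteration. A *source* $a$ at $(j,s)$ consists of a state deviation $w_a$ and offsets $(z^0_{jk},\gamma^0_{jk})$ for $k\in\mathcal N_j$. From round $rs$ on, subsystem $j$ alone adds these offsets to $(z_{jk},\gamma_{jk})$ in (18). A disturbance is a source without offsets. The offsets only serve to represent errors in the warm start.

The *response* $(y^a,\nu^a,\gamma^a)$ is the KKT point of (16) rooted at $j$ in round $rs$, with

$$
b_j=-(w_a,0),\qquad q_j=\textstyle\sum_kE_{jk}^\top\gamma_{jk}^0,\qquad b_{jk}=z_{jk}^0,
$$

and all other data zero. Denote its states and inputs by $x^a$ and $u^a$, extended by zero before time $s$. For a disturbance, (11) shows that $u^a$ agrees with (4). Orient the tree away from $j$. For a parent $i$ with child $k$, put $z^a_{ik}\doteq E_{ki}y_k^a$.

**Lemma 4 (Propagation without reflection).** Start the linearized scheme in round $rs$ with $z=\gamma=0$ and the single source $a$. Supply it with the measurements $x_i^a(t)$, and let $n_i\doteq rs+d(i,j)$. Then:

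(i) In round $n$, subsystem $i$ computes $(y_i,\nu_i)=0$ if $n<n_i$, and $(y_i,\nu_i)=(y_i^a,\nu_i^a)$ if $n\ge n_i$.

(ii) In round $n_i$, it sends $(z^a_{ik},\gamma^a_{ik})$ to each child $k$. All its other messages are zero.

In particular, the applied inputs are $u^a$. □

*Proof.* We first show that the state deviation does not overtake the messages:

$$
x_k^a(t)=0\qquad\text{if }d(j,k)>r(t-s).\tag{19}
$$

This holds for $t=s$. Suppose it holds for $t$, and let $d(j,k)>r(t+1-s)$. Then $u_k^a(t)$ is blocked. Each state copied by $k$ belongs to a subsystem within $r$ hops of $k$. The connecting path avoids $j$, so it carries no offset, and the copy equals the original. The original and $x_k^a(t)$ vanish by the induction hypothesis. Hence $x_k^a(t+1)=0$.

We prove (i) and (ii) by induction on $n=rt+l$. By (15) and the hypothesis, the edge from a parent $i$ to a child $k$ holds $(z_{ik}^a,\gamma_{ik}^a)$ at the start of round $n$ if $n>n_i$. Otherwise it holds zero. By Lemma 3(ii), it suffices to check that the claimed values solve (18).

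*Case $n<n_i$.* All edge variables at $i$ vanish. Since $d(i,j)>r(t-s)$, so does the measurement, by (19). The solution is zero.

*Case $n>n_i$.* All edges at $i$ hold the values of the response. Thus $y_i^a$ makes all penalty arguments zero, and we may take $\eta=0$. Since $s+\lfloor d(i,j)/r\rfloor\le t$, no free input of $i$ at a stage $\tau\ge t$ is blocked in the response. Hence (17) for the response is the first line of (18). The second line holds because the measurement is $x_i^a(t)$.

*Case $n=n_i$.* The edge to the parent, if any, holds the values of the response, and we take $v=\eta=0$ on it. The edges to the children hold zero. On these, $y_i^a$ gives the penalty arguments $z_{ik}^a$, and we take $\eta_{ik}=\gamma_{ik}^a$. The first two lines of (18) hold as in the previous case. It remains to show that

$$
\gamma^a_{ik}\in\partial\pi_{ki}^{t,l+1}(z_{ik}^a).\tag{20}
$$

Here $d(i,j)=r(t-s)+l$. Every $k'\in\mathcal T_{ki}$ therefore has $d(j,k')=r(t-s)+l+1+d(k,k')$. It follows that $x^a_{k'}(t)=0$ by (19), and that

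$$
s+\lfloor d(j,k')/r\rfloor=t+\lfloor(l+1+d(k,k'))/r\rfloor .
$$

Thus the response and the penalty $\pi_{ki}^{t,l+1}$ block the same inputs at the stages $\tau\ge t$. The response, restricted to $\mathcal T_{ki}$ and to these stages, is feasible for (12) and satisfies (17). Lemma 3(i) gives (20).

Finally, if $rt+r-1\ge n_i$, subsystem $i$ applies $u_i^a(t)$ by (i). Otherwise it applies zero, and $u_i^a(t)$ is blocked. ∎

The penalty in (20) depends on the edge and the current round, but not on where or when the source occurred. One iteration can therefore serve all disturbances at once.

**Lemma 5 (Superposition).** Start the linearized closed loop at time $s$ from any $(x(s),z,\gamma)$ with $z_{jk}=z_{kj}$ and $\gamma_{jk}=-\gamma_{kj}$. Introduce one source at each $(j,s)$, with state $x_j(s)$ and offsets $(z_{jk},\gamma_{jk})$, and one source for each later disturbance.

Then the states, inputs, subsystem iterates, and messages are the sums over all sources of those in Lemma 4. In particular, the nominal initialization yields the input deviation $\hat u-u^\star$. □

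*Proof.* The update (15) only adds increments. Initial edge values are therefore equivalent to zero initial values together with constant offsets at both ends of each edge.

The scheme is linear in the offsets and measurements. By Lemma 4, the measurements $\sum_ax^a$ produce the inputs $\sum_au^a$. The consensus defects $z_{jk}$ and $-z_{kj}$ introduced at the two ends of an edge cancel. Thus the summed responses satisfy consensus, and $(\sum_ax^a,\sum_au^a)$ obeys the linearized dynamics. By causality, it is the closed-loop trajectory. ∎

### C. Outer Iterations

It remains to account for relinearization and for the input bounds.

**Lemma 6 (Linearization error).** In the nonlinear case, there are uniform $\bar\varepsilon,C>0$ such that the following holds. Suppose that, in every subsystem, the disturbances and the deviations of the initial iterates have norm at most $\varepsilon\le\bar\varepsilon$.

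Then Algorithm 1 is well defined and keeps the active inputs at their bounds. In every subsystem, the deviations of all states and iterates differ from those of the linearized closed loop by at most $C\varepsilon^2$. □

*Proof.* Consider one instance of (14) whose data deviate by $O(\varepsilon)$. Fix the active inputs at their bounds and omit the other bounds. Subtract the nominal KKT conditions and apply Taylor's theorem. The result is (18), with $H_i$ and $D_i$ perturbed by $O(\varepsilon)$ and with terms of size $O(\varepsilon^2)$ added to the stationarity and dynamics equations.

By Lemma 3(ii) and a Neumann series, this system has a unique solution. It has size $O(\varepsilon)$ and lies within $O(\varepsilon^2)$ of the solution of (18). By Assumption 2(ii), its free inputs are feasible and its bound multipliers have the correct sign. So it is a KKT point of (14).

At any KKT point in a sufficiently small uniform ball around $(y_i^\star,\nu_i^\star,0)$, the free inputs are interior and the multipliers of the active inputs are nonzero. Such a point solves the same system. For small $\bar\varepsilon$, the algorithm therefore selects the point just constructed.

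One step of (1) also differs from its linearization by $O(\varepsilon^2)$. All linearized steps have uniformly bounded gain in the maximum norm. Induction over the $rT$ rounds proves the claim. ∎

## V. Optimal Decentralized Real-Time Iterations

Combining the performance limit with the analysis of the iteration gives the main result.

**Theorem 2 (Optimality of decentralized RTI).** Let $\mathcal G$ be a tree, let $r\ge1$ satisfy Assumption 1, and let $u^{\rm RTI}$ be the closed-loop input of Algorithm 1.

(i) In the LQ case, $u^{\rm RTI}=\hat u$ and
$$\mathbb EJ(u^{\rm RTI},w)=J_r^{\rm opt}.$$

(ii) Under Assumption 2, there are uniform constants $\bar\sigma,C>0$ such that, for $\sigma\le\bar\sigma$, the input $u^{\rm RTI}$ is admissible, $\|u^{\rm RTI}-\hat u\|_\infty\le C\sigma^2$, and

$$
0\le\frac{\mathbb EJ(u^{\rm RTI},w)-J_r^{\rm opt}}{S}\le C\sigma^4 .\tag{21}
$$

□

*Proof.* Algorithm 1 follows the protocol of Definition 1. By Lemma 5, its linearized closed loop applies $\hat u$. In the LQ case, the linearization is exact, and Theorem 1 gives (i).

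In the nonlinear case, Lemma 6 shows that $u^{\rm RTI}$ is feasible, agrees with $u^\star$ in the active components, and satisfies $\|u^{\rm RTI}-\hat u\|_\infty\le C\sigma^2$. Hence $\mathbb E\|u^{\rm RTI}-\hat u\|^2\le CS\sigma^4$, and (6) gives $\mathbb EJ(u^{\rm RTI},w)\le\mathbb EJ(\hat u,w)+CS\sigma^4$. Taking the infimum in (5) gives $\mathbb EJ(\hat u,w)\le J_r^{\rm opt}+CS\sigma^4$. ∎

The algorithm does not use the distribution of $w$. The same controller thus achieves these guarantees for all distributions covered by the assumptions.

**Remark 2 (Relation to [1]).** The scheme of [1] is admissible once $r$ accommodates its message exchanges. On a tree, no choice of its penalty, Hessian, horizon, or iteration numbers can therefore beat Algorithm 1 with the same $r$ by more than (21). On the other hand, the stability theorem of [1] covers general graphs and state constraints. □

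**Remark 3 (Relation to [10] and [16]).** In the LQ case, the optimal law $\hat u$ is of the type derived in [10]. The new statement in (i) is that one ADMM iteration per round realizes it, with local models and an effort independent of $S$. On a branching tree, this holds even though each input can depend on exponentially many disturbances. For $S=r=1$, part (ii) gives the fourth-order bound of [16] with one SQP step per sample. □

**Remark 4 (Graphs with cycles).** Theorem 1 needs no tree. Suppose a general graph has a spanning tree that stretches distances by at most an integer factor $\kappa$. By (3), $\kappa r$ rounds on this tree provide at least the information of $r$ rounds on the full graph. Algorithm 1 with $\kappa r$ rounds thus performs as well as any $r$-round controller on the full graph, up to (21). □

### A. Receding Horizon

We next consider setpoint control over an unbounded time. Write $\zeta\doteq(x,u)$ for the centralized state and input at one time, and $f$ for the centralized dynamics.

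**Assumption 3 (Setpoint problem).**

(i) The map $f$ is three times continuously differentiable, with $f(0)=0$ and $\|f(\zeta)\|\le C(1+\|\zeta\|^2)$ for feasible inputs. Its linearization $(A,B)$ at the origin is stabilizable.

(ii) The $\ell_i$ and $V_i$ are quadratic forms, with $V_i\ge0$ and $\ell(\zeta)\doteq\sum_i\ell_i=\frac12\zeta^\top W\zeta$ for some $W\succ0$.

(iii) The $\mathbb U_i$ are compact boxes with the origin in their interior, $x^0=0$, and $\|w_i(t)\|\le\sigma$. □

Then Assumption 2 holds for every $T$, with $u^\star=0$ and zero nominal multipliers.

We use a cyclic horizon, cf. [22]. During block $k$, that is, for $kN\le t<(k+1)N$, Algorithm 1 runs with $T=(k+2)N$. At the start of each block, the stored trajectories are padded with zeros. The penalties depend on time only through $T-t$, so they are computed once. Define

$$
\bar J\doteq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell(\zeta(t)),
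$$

and let $\bar J_r^{\rm opt}$ be its infimum over all admissible controllers.

**Theorem 3 (Stability and average performance).** Let $\mathcal G$ be a tree, and let Assumptions 1 and 3 hold. There are $\lambda\in(0,1)$, $C$, and $\bar N$ such that the following holds for each $N\ge\bar N$.

(i) Without disturbances, the origin is a locally exponentially stable equilibrium of the system-optimizer dynamics.

(ii) There are $\sigma_N,C_N>0$ such that, for $\sigma\le\sigma_N$ and zero initial iterates,

$$
\bar J^{\rm RTI}\le\bar J_r^{\rm opt}+C\lambda^{2N}\sigma^2+C_N\sigma^4 .\tag{22}
$$

□

The proof is in the Appendix. The constants in this theorem may depend on the network. Only the network as a whole must be stabilizable, and $V_i=0$ is allowed.

### B. Implementation Aspects

A penalty can be stored as its matrix $P$ and a matrix $Z$ with null space $\mathbb V$. Then (14) is an ordinary QP with the additional constraints $Zv=0$. If $\chi$ is their multiplier, then $\eta=Pv+Z^\top\chi$. Each message consists of two interface trajectories.

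The penalties are prepared from the nominal solution by running (13) from the leaves. They do not depend on $m$ once $m\ge rT$. Each subsystem therefore computes at most $rT^2$ of them per neighbor, and their dimension is independent of $S$. For setpoint control, the nominal solution is zero. For a maneuver such as a swing-up, it must be computed in advance, like the initialization in [1].

## VI. Analytical Example

Solving the OCP exactly can be worse than one matched iteration by an arbitrary factor. Take two subsystems with $r=1$, $T=2$, $x^0=0$, $V_i=0$, and

$$
x_1^+=\alpha x_1+u_1,\qquad x_2^+=u_2,\qquad \ell_1=(x_1-x_2)^2+\epsilon u_1^2,\qquad \ell_2=\epsilon^2u_2^2,
$$

where $\alpha>1$ and $\epsilon=\alpha^{-2}$. The only disturbance is $w=w_1(0)$, with unit variance. The inputs at $t=1$ are optimally zero, so the cost in terms of the inputs at $t=0$ is

$$
w^2+(\alpha w+u_1-u_2)^2+\epsilon u_1^2+\epsilon^2u_2^2 .
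$$

Suppose each subsystem solves the centralized OCP exactly, using its conditional mean of the state. Subsystem 1 assigns most of the work to the cheap input $u_2$ and applies $u_1=-\alpha\epsilon w/(1+\epsilon+\epsilon^2)$. Subsystem 2 does not yet know $w$ and applies $u_2=0$. The expected cost is at least $1+\alpha^2(1-\epsilon)^2>\alpha^2-1$. Waiting until both subsystems know $w$ costs $1+\alpha^2$.

In Algorithm 1, the interface is $(\bar x_2(0),\bar x_2(1))$. The input $u_2(0)$ is blocked in $\pi_{21}^{0,1}$, so this penalty fixes the interface at zero. A single subsystem QP yields $u_1=-\alpha w/(1+\epsilon)$. The expected cost is $1+1/(1+\epsilon)<2$.

## VII. Conclusion

On a communication tree, one ADMM iteration per round is enough for optimal decentralized control, provided that the penalties account for the inputs that can no longer be changed when a message arrives. Optimality is exact for linear-quadratic problems. For regular nonlinear problems with input constraints, it holds up to fourth order in the disturbance size. Open cases include state constraints, disturbances large enough to change the active set, output feedback, and an equally simple optimal iteration for communication graphs with cycles.

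## Appendix: Proof of Theorem 3

The constants $C$ below do not depend on the horizon. Let $M\doteq\lfloor\operatorname{diam}(\mathcal G)/r\rfloor+1$ and $N\ge M$. A response has no blocked inputs from $M$ steps after its source onward. Steps (a)–(d) treat the linearized closed loop, step (e) the nonlinear closed loop, and step (f) the cost.

**(a) Horizon-independent regularity.** Lemma 2 holds with a constant independent of $T$. To obtain a bounded right inverse, apply zero inputs for $M$ steps and a stabilizing linear feedback afterwards. On the null space, $W\succ0$ and $V_i\ge0$ give $\sum_ky_k^\top H_ky_k\ge\|y\|^2/C$, since the terminal state is bounded by the preceding stage. The rest of the proof is unchanged. The same argument applies if no input is blocked.

**(b) Infinite-horizon responses.** For a disturbance $a=(j,s)$, solve the response problem over $M$ stages with the stabilizing Riccati solution as terminal cost. Continue with the linear-quadratic regulator [23].

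The resulting trajectory $\hat\zeta^a$, costate $p^a$, and input multiplier $\mu^a$ are bounded by $C\lambda^{t-s}\|w_a\|$, where $\lambda<1$ exceeds the spectral radius of the regulator's closed loop. For $t\ge s$, they satisfy

$$
W\hat\zeta^a(t)+[A\ \ B]^\top p^a(t+1)=(p^a(t),\mu^a(t)),\qquad \mu_i^a(t)=0\ \text{ if (3) holds}.\tag{23}
$$

Set $\nu_i=p_i^a$. Stationarity of the copies determines the edge multipliers at stage $t$ as linear functions of $\hat\zeta^a(t)$ and $p^a(t+1)$. They therefore decay at the same rate.

Truncated at $T$, these variables satisfy all KKT conditions of the finite-horizon response except stationarity in the terminal state. That residual is at most $C\lambda^{T-s}\|w_a\|$. By (a), the finite-horizon response padded with zeros differs from the infinite-horizon response by at most

$$
C\lambda^{T-s}\|w_a\|\tag{24}
$$

in the Euclidean norm of all primal and dual variables. The same decay and error bounds hold for the problem with an arbitrary initial state and no blocked inputs.

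**(c) Contraction over one block.** Let $\xi_k$ collect the state and all stored iterates at the start of block $k$, and suppose no further disturbances occur. By Lemma 5 and (a), the sum of the $S$ responses generated by $\xi_k$ has norm at most $C\|\xi_k\|$. The same bound holds for the trajectory over the block.

After $M$ steps, every response has reached all subsystems and edges. The iterates $(y,\nu)$ then equal the summed responses. The stored edge variables, which include their initial values, equal the interface trajectories and consensus multipliers of this sum.

From stage $kN+M$ on, the sum satisfies the KKT conditions with no blocked inputs. By (b), its stages from $(k+1)N$ on have norm at most $C\lambda^N\|\xi_k\|$. Hence, for $\bar N$ large enough,

$$
\|\xi_{k+1}\|\le C\lambda^N\|\xi_k\|\le\tfrac12\|\xi_k\| .\tag{25}
$$

**(d) Impulse responses.** Consider a single disturbance $a$ in block $k$. In that block, the loop follows the response with $T=(k+2)N$. Let $\xi'$ be the state and iterates that Lemma 4 gives at time $(k+1)N$ for $T=(k+3)N$ instead. By (24), $\|\xi_{k+1}-\xi'\|\le C\lambda^N\|w_a\|$.

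Started from $\xi'$, the loop follows the response with $T=(k+3)N$ throughout block $k+1$. By (b), it ends that block with state and iterates of norm at most $C\lambda^N\|w_a\|$. By (c) and linearity, this remainder and $\xi_{k+1}-\xi'$ contribute at most $C\lambda^N\|w_a\|$ to the norm of the entire future trajectory. The tail of $\hat\zeta^a$ after block $k+1$ obeys the same bound.

Together with (24), this shows that the closed-loop impulse response is within $C\lambda^N\|w_a\|$ of $\hat\zeta^a$ in the Euclidean norm over all times. Let $\hat\zeta\doteq\sum_a\hat\zeta^a$, and let $\zeta^{\rm lin}$ be the linearized closed-loop trajectory. Since the disturbances are independent with zero mean,

$$
\sum_{t<T}\mathbb E\|\zeta^{\rm lin}(t)-\hat\zeta(t)\|^2\le CT\lambda^{2N}\sigma^2\qquad\text{for all }T.\tag{26}
$$

**(e) Nonlinear closed loop.** By Lemma 6, for small arguments, the map from $\xi_k$ and the disturbances to the block trajectory and $\xi_{k+1}$ differs from its linearization by at most $C_N(\|\xi_k\|+\sigma)^2$. For $\sigma=0$, (25) gives $\|\xi_{k+1}\|\le\frac34\|\xi_k\|$ near the origin. Within a block, all deviations are at most $C_N\|\xi_k\|$. This proves (i).

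For small $\sigma$, the same estimate gives $\sup_k\|\xi_k\|\le C_N\sigma$ and

$$
\|\xi_{k+1}-\xi^{\rm lin}_{k+1}\|\le\tfrac12\|\xi_k-\xi_k^{\rm lin}\|+C_N\sigma^2 .
$$

Since $\xi_0=\xi_0^{\rm lin}$, it follows that

$$
\sup_t\|\zeta^{\rm RTI}(t)-\zeta^{\rm lin}(t)\|\le C_N\sigma^2 .\tag{27}
$$

**(f) Comparison of costs.** Let $p(t)$, $\mu(t)$, and $\bar p(t+1)$ be the sums of $p^a(t)$, $\mu^a(t)$, and $p^a(t+1)$ over all disturbances with $s\le t$. These sums and $\hat\zeta(t)$ are bounded by $C\sigma$.

Take any admissible controller with trajectory $\zeta$. Put $e=(e_x,e_u)\doteq\zeta-\hat\zeta$ and $\phi(\zeta)\doteq f(\zeta)-[A\ \ B]\zeta$. Then

$$
e_x(0)=0,\qquad e_x(t+1)=[A\ \ B]e(t)+\phi(\zeta(t)).
$$

By (23),

$$
e(t)^\top W\hat\zeta(t)=p(t)^\top e_x(t)+\mu(t)^\top e_u(t)-\bar p(t+1)^\top e_x(t+1)+\bar p(t+1)^\top\phi(\zeta(t)).
$$

All terms are bounded for fixed $t$. The second term on the right has zero mean by the argument for (7). In the mean of the third, $\bar p(t+1)$ can be replaced by $p(t+1)$, because $e_x(t+1)$ is independent of the disturbances at time $t+1$. Summation gives

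$$
\begin{aligned}
\sum_{t<T}\mathbb E\,\ell(\zeta(t))=\hat J_T&+\sum_{t<T}\mathbb E\Big[\tfrac12e(t)^\top We(t)+\bar p(t+1)^\top\big(\phi(\zeta(t))-\phi(\hat\zeta(t))\big)\Big]\\
&-\mathbb E\,p(T)^\top e_x(T).
\end{aligned}
$$

Here $\hat J_T\doteq\sum_{t<T}\mathbb E[\ell(\hat\zeta(t))+\bar p(t+1)^\top\phi(\hat\zeta(t))]$ does not depend on the controller.

Taylor's theorem for $\|e\|\le1$ and the growth bound on $f$ for $\|e\|>1$ give

$$
\|\phi(\zeta)-\phi(\hat\zeta)\|\le C(\sigma\|e\|+\|e\|^2).
$$

Likewise, $\|e_x(T)\|\le C(\sigma^2+\|e(T-1)\|+\|e(T-1)\|^2)$. For small $\sigma$, Young's inequality and $W\succ0$ yield

$$
-CT\sigma^4-C\sigma^2\le\sum_{t<T}\mathbb E\,\ell(\zeta(t))-\hat J_T\le C\sum_{t<T}\mathbb E\|e(t)\|^2+CT\sigma^4+C\sigma^2 .
$$

Apply the lower bound to an arbitrary admissible controller. Apply the upper bound to the RTI scheme, using (26) and (27). Dividing by $T$ and letting $T\to\infty$ proves (22). ∎
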